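# The Exact Edge of Memorization in Gaussian Mixture Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a diffusion model of limited capacity memorize when it is trained to optimality? Buchanan, Pai, Ma and De Bortoli studied memorization for $M$-component Gaussian mixture denoisers trained on $N$ samples in $\mathbb R^d$. They estimated the losses of two surrogate denoisers, one of them up to a factor of two, and hypothesized that the crossing of these losses locates a phase transition. We solve the training problem itself, for $M/N\to\rho$ and $\log N=o(d)$, without any separation assumption. We determine the minimal loss to second order and describe the minimizers. Under the usual nearest-neighbor criterion, the fraction of memorized samples converges to $0$ for $\rho<3/4$ and to $2-1/\rho$ for $\rho>3/4$, for every admissible loss weighting. We also find the exact constant in the surrogate estimate.

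## 1 Introduction

The unconstrained minimizer of the denoising objective generates only training points. A restricted model class may exclude this minimizer, which raises a quantitative question: how large can the class be before its best member starts to copy the data?

Buchanan et al. [1] proposed a setting in which this question is precise. The data come from a mixture of $K$ isotropic Gaussians, and the model is the denoiser of a mixture with $M$ learned means and one learned variance. Since training is nonconvex, they analyze two surrogates: the true denoiser $\bar x_\star$, and the denoiser $\bar x_{\mathrm{pmem},M}$ that stores $M$ training points. For well-separated means and $N=\mathrm{poly}(d)$, their main theorems give the excess training losses
$$\frac{d\sigma_\star^2}{\psi_t\sigma_\star^2+1}\qquad\text{and}\qquad C\Big(1-\frac MN\Big)d\sigma_\star^2,\quad C\in[1,2],$$
where $\psi_t$ is the signal-to-noise ratio. The link from these formulas to trained models is a hypothesis, supported by experiments in which the transition is fitted at $M\approx 4N/5$.

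**Our contributions.** We extend the loss estimate from two surrogates to every denoiser in the class, and then minimize it.

1. For any data distribution and any parameters, the loss is an explicit function of the variance and the $k$-means cost of the means, up to a dimension-free error in its square root (Theorem 1).
2. The constant $C$ equals $2$. Both surrogate formulas hold for $N=e^{o(d)}$, without separation, and on a wider range of noise levels (Theorem 2).
3. We compute the minimal training loss through its second term, of order $\sqrt{d\log N}$. This term forces the components to share the training points as evenly as possible (Theorem 3).
4. We prove that minimizers undergo a phase transition, locate it, and compute the limiting memorization ratio on both sides (Theorem 4).

The results concern exact and approximate global minimizers with exact sampling. The proofs are in the appendices.

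## 2 The Memorization/Generalization Laboratory

**Diffusion models.** The noising process is $X_t=\alpha_tX_0+\sigma_tZ$ with $Z\sim\mathcal N(0,I)$. Its signal-to-noise ratio is $\psi_t=\alpha_t^2/\sigma_t^2\in(0,\infty)$ for $t\in(0,1)$. Throughout, $\tau=1/\psi_t$. The loss of a denoiser $\bar x$ on a distribution $P$ is
$$\mathcal L_{P,t}(\bar x)=\mathbb E\|\bar x(t,X_t)-X_0\|^2,\qquad X_0\sim P .$$
We write $\mathcal L_{N,t}$ when $P$ is the empirical distribution of $x^1,\dots,x^N$. The training objective is $\mathcal L_N=\mathbb E_t[\lambda(t)\mathcal L_{N,t}]$. The schedule, the law of $t$ and the weighting $\lambda\ge0$ do not depend on $d$, and we assume
$$0<\Lambda:=\mathbb E_t[\lambda(t)/\psi_t]<\infty. \tag{1}$$
This includes the noise-prediction weighting $\lambda=\psi$ of [1], on a grid or on the whole time interval.

**Data and model assumptions.** The samples are i.i.d. from $\pi_\star=\frac1K\sum_k\mathcal N(\mu_\star^k,\sigma_\star^2I)$. The variance $\sigma_\star^2>0$ is fixed and the means are arbitrary. A parameter $\theta=(\mu,s)$ consists of means $\mu^1,\dots,\mu^M\in\mathbb R^d$ and a variance $s\ge0$. It defines the mixture $\pi_\theta=\frac1M\sum_j\mathcal N(\mu^j,sI)$. With $y=x_t/\alpha_t$, the denoiser of this mixture is
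$$\bar x_\theta(t,x_t)=\frac{s\,y+\tau\sum_jp_j(y)\mu^j}{s+\tau},\qquad p(y)=\operatorname{softmax}\Big(-\frac{\|y-\mu^j\|^2}{2(s+\tau)}\Big)_{j\le M}. \tag{2}$$
This is the class analyzed in [1, Section 3]. We abbreviate $\mathcal L(\bar x_\theta)$ to $\mathcal L(\theta)$.

The denoiser $\bar x_\star$ uses the true means and $s=\sigma_\star^2$. The denoiser $\bar x_{\mathrm{pmem},M}$ uses the means $x^1,\dots,x^M$ and $s=0$. Finally, $\bar x_{\mathrm{mem}}=\bar x_{\mathrm{pmem},N}$.

**Memorization.** Since (2) is the posterior mean under $\pi_\theta$ at every time, the exact reverse process outputs $\pi_\theta$. We use the criterion of Yoon et al. [2], as [1] does.

**Definition.** Fix $c\in(0,1)$. Let $x^{(1)},x^{(2)}$ be the nearest and second nearest training points to $\hat x$. The *memorization ratio* is
$$\operatorname{Mem}(\theta)=\mathbb P_{\hat x\sim\pi_\theta}\big(\|\hat x-x^{(1)}\|^2\le c\,\|\hat x-x^{(2)}\|^2\big).$$
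The customary value is $c=1/9$.

**Scaling the number of samples.** Our results on minimizers take $d\to\infty$ with
$$N\to\infty,\qquad \eta:=\sqrt{\frac{\log N}{d}}\to0,\qquad K=N^{o(1)},\qquad \frac MN\to\rho\in(0,1). \tag{3}$$
A statement holds *for typical training sets* if there are events of probability tending to one such that it holds along every sequence of training sets in those events. Parameters may depend arbitrarily on the data.

## 3 Training Losses and Memorization

**The loss of an arbitrary denoiser.** Define
$$Q_P(\mu)=\frac1d\,\mathbb E_{x\sim P}\min_j\|x-\mu^j\|^2,$$
$$\Phi_\tau(s,q)=\frac{\tau s^2+\tau^2q}{(s+\tau)^2}=\frac{\tau q}{q+\tau}+\frac{\tau^2(s-q)^2}{(s+\tau)^2(q+\tau)}. \tag{4}$$
For the empirical distribution we write $Q(\mu)$, which is the normalized $k$-means cost.

**Theorem 1.** *For every $P$ with finite second moment and all $d,M,\theta,t$,*
$$\Big|\sqrt{\mathcal L_{P,t}(\theta)}-\sqrt{d\,\Phi_\tau(s,Q_P(\mu))}\Big|\le\sqrt{8\tau\log M}.$$

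By (4), minimizing $\Phi_\tau$ amounts to solving $k$-means and setting the variance equal to the resulting cost. This prescription is the same at every noise level.

**The two surrogates.** Theorem 1 yields sharp forms of the main theorems of [1].

**Theorem 2.** *Let $N\ge2$, $K\le N$ and $M\le N$. Suppose $\log N=o(d)$ and let $t=t(d)$ be any sequence with $\psi_td/\log N\to\infty$. Then*
$$\mathbb E\big[\mathcal L_{N,t}(\bar x_\star)-\mathcal L_{N,t}(\bar x_{\mathrm{mem}})\big]=(1+o(1))\frac{d\sigma_\star^2}{\psi_t\sigma_\star^2+1}.$$
*Let $\Delta=\max_{k,k'}\|\mu_\star^k-\mu_\star^{k'}\|$. If also $\Delta^2(1-1/K)^M=o(d)$, then*
$$\mathbb E\big[\mathcal L_{N,t}(\bar x_{\mathrm{pmem},M})-\mathcal L_{N,t}(\bar x_{\mathrm{mem}})\big]=(2+o(1))\Big(1-\frac MN\Big)d\sigma_\star^2 .$$

Because $t(d)$ is arbitrary, the estimates are uniform over the corresponding ranges of times. For polynomial $N$ they need $\psi_t\gg\log d/d$, compared with $\log^2d/d$ in [1]. The condition on $\Delta$ says that modes missed by the stored points are negligible. It follows from $\Delta^2=O(d)$ and the coupon collector condition used in the proofs of [1].

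**The optimal denoiser.** Put $f(n)=(n-1)/\sqrt n$ for integers $n\ge1$, and interpolate $f$ linearly between them. Let
$$q_\star=\sigma_\star^2\Big(1-\frac MN-2\rho f(1/\rho)\,\eta\Big),\qquad H(q)=\mathbb E_t\Big[\frac{\lambda(t)\,q}{\psi_tq+1}\Big].$$
Call a sequence $\theta$ a *first-order minimizer* if $\mathcal L_N(\theta)\le\inf\mathcal L_N+o(d)$. Call it a *second-order minimizer* if $\mathcal L_N(\theta)\le\inf\mathcal L_N+o(\sqrt{d\log N})$. Exact minimizers are of both kinds. The *cell* of $\mu^j$ is the set of training points whose nearest mean is $\mu^j$, with ties broken arbitrarily.

**Theorem 3.** *Assume (1) and (3). For typical training sets,*
$$\inf_\theta\mathcal L_N(\theta)=d\,H(q_\star)+o\big(\sqrt{d\log N}\big).$$
*Every first-order minimizer has $s\to(1-\rho)\sigma_\star^2$. Let $n_0=\lfloor1/\rho\rfloor$. For every second-order minimizer, the fractions of the $M$ cells that have sizes $n_0$ and $n_0+1$ converge to $n_0+1-1/\rho$ and $1/\rho-n_0$, respectively.*

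At a fixed time, Theorem 1 then shows that the loss of a minimizer is asymptotic to
$$\frac{d(1-\rho)\sigma_\star^2}{\psi_t(1-\rho)\sigma_\star^2+1}.$$
This is smaller than both surrogate losses by an amount of order $d$. Thus neither surrogate is near-optimal at any $\rho\in(0,1)$.

**When does the optimal denoiser memorize?** Our main result answers this question at every capacity except the critical one.

**Theorem 4.** *Assume (1) and (3), and let*
$$\rho_c=\frac{1-3c}{1-c}.$$
*The following hold for typical training sets.*

*(a) If $\rho<\rho_c$, every first-order minimizer has $\operatorname{Mem}(\theta)\to0$.*

*(b) If $\rho>\rho_c$, every second-order minimizer has*
$$\operatorname{Mem}(\theta)\to(2-1/\rho)_+ .$$

*(c) If $\rho>\rho_c$, every first-order minimizer has $\liminf\operatorname{Mem}(\theta)\ge(2-1/\rho)_+$. Moreover, some sequence with $\mathcal L_N(\theta)\le\inf\mathcal L_N+O(\sqrt{d\log N})$ has $\operatorname{Mem}(\theta)\to1$. Hence the tolerance in (b) is sharp.*

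For $c=1/9$, the limiting ratio of a global minimizer jumps from $0$ to $2/3$ at $M/N=3/4$. It reaches $9/10$ at $M/N=10/11$.

To see where the formulas come from, take $\sigma_\star=1$. A component whose cell has two or more points generates samples almost equidistant from them, and these are not memorized. A component whose cell is one point generates samples at squared distance $(1-\rho)d$ from that point and $(3-\rho)d$ from the next. The ratio of these distances equals $c$ at $\rho_c$. By Theorem 3, the fraction of singleton cells is $(2-1/\rho)_+$.

**The crossover hypothesis.** The hypothesis of [1] asks for a weighting under which the surrogate losses cross exactly where the memorization ratio passes $1/2$. For global minimizers, Theorem 4 places that point at $\max\{\rho_c,2/3\}$.

Under the assumptions of Theorem 2, a weighting concentrated at one ratio $\psi$ gives a crossing at $1-\frac1{2(\psi\sigma_\star^2+1)}$. This takes every value in $(1/2,1)$. So the hypothesis holds asymptotically for global minimizers, with $\psi\sigma_\star^2=1$ when $c=1/9$. The location of the transition is set by $c$, and does not depend on the training weighting within (1).

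## 4 Comparison with Experiments

We ran no new experiments. The table compares our formulas with the values plotted in [1] for $N=200$, $d=50$, $K=12$, $\sigma_\star=1$ and $\psi_t=6.704$.

| $M/N$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Learned variance $s$ in [1] | 0.426 | 0.334 | 0.243 | 0.154 | 0.075 |
| $d\,\Phi_\tau(s,s)$ | 5.52 | 5.16 | 4.62 | 3.79 | 2.49 |
| Training loss in [1] | 5.52 | 5.16 | 4.61 | 3.79 | 2.48 |
| Memorization ratio in [1] | 0 | 0.02 | 0.14 | 0.56 | 0.76 |
| Limit in Theorem 4 | 0 | 0 | 0 | 0.75 | 0.89 |

The predicted relation between variance and loss holds to about $0.01$, while the better surrogate has loss $6.48$ in every column. The observed transition is smoother and somewhat later than the limiting one. Here $\eta\approx0.33$, so these runs are too small to test the second-order term.

## 5 Related Works

The closest work is [1], from which we take the model and the question. Ye et al. [3] lower bound the loss gap between the true and empirical scores for separated sub-Gaussian mixtures, and bound the network sizes that suffice to approximate each score. They do not determine minimizers at intermediate capacity.

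Biroli et al. [4] study collapse under the empirical score. Random-feature and lazy models are analyzed in [5, 6, 7]. In particular, Latourelle-Vigeant et al. [7] show that the empirical softmax concentrates on a single training point at a fresh input. That effect is the reason for the constant $2$ in Theorem 2.

Shah, Chen and Klivans [8] connect gradient descent on the denoising objective with EM. Silva-Sánchez and Lederman [9] use the factors $1\mp1/n$ in the distances from a centroid to members and nonmembers to explain fixed points of Lloyd's algorithm. The same factors appear in Appendix F.

Our proofs also use Stein's identity, a selection-bias estimate in the manner of Russo and Zou [10], and Kahn's form [11] of the Frankl–Rödl–Pippenger theorem. The packing in Appendix C is a geometric analogue of the near-perfect clique packings of binomial random graphs [12].

## 6 Conclusion

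In the isotropic laboratory of [1], optimal training reduces to $k$-means. The leading term of the loss fixes the variance, and with it the location of the transition. The second term fixes the cell sizes, and with them the amount of memorization. The window around $\rho_c$, the effect of discretized sampling, and the minimizer selected by gradient descent remain open.

## Organization of the Appendix

Appendix A proves Theorem 1. Appendices B and C establish the properties of typical training sets, and Appendix D uses them to solve the $k$-means problem. Appendix E proves Theorems 2 and 3, and Appendix F proves Theorem 4.

From Appendix B on we take $\sigma_\star=1$. This only rescales the data, $s$, $\tau$ and the loss. The letter $C$ denotes constants independent of $d$.

## A Denoiser Calculations

**Proof of Theorem 1.** Let $x\sim P$ and $y=x+\sqrt\tau z$ with $z\sim\mathcal N(0,I)$. Given $(x,z)$, draw $J$ with law $p(y)$. Write $\bar\mu(y)=\sum_jp_j(y)\mu^j$ and
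$$v=s+\tau,\quad u=\tau/v,\quad h=\log M,\quad \zeta=\sqrt{2\tau h},$$
$$r^2=dQ_P(\mu),\qquad R^2=\mathbb E\|x-\mu^J\|^2\ge r^2,\qquad B=\mathbb E\langle z,\mu^J\rangle .$$

*An exact formula.* The Jacobian of the bounded map $\bar\mu$ is $\operatorname{Cov}(\mu^J\mid y)/v$. Stein's identity therefore gives
$$B=\frac{\sqrt\tau}v\,\mathbb E\|\mu^J-\bar\mu(y)\|^2\ge0 .$$
Hence $\mathbb E\|\bar\mu(y)-x\|^2=R^2-vB/\sqrt\tau$. Expanding the square of $\bar x_\theta-x=(s\sqrt\tau/v)z+u(\bar\mu(y)-x)$ yields
$$\mathcal L_{P,t}(\theta)=\frac{d\tau s^2}{v^2}+u^2\Big(R^2+\frac{s-\tau}{\sqrt\tau}B\Big). \tag{5}$$

*Selection bias.* Fix $x$, and put $P_j=\mathbb P(J=j\mid x)$ and $b_j=\mathbb E[z\mid x,J=j]$. By Jensen's inequality,
$$e^{\|b_j\|^2}\le\mathbb E[e^{\langle b_j,z\rangle}\mid x,J=j]\le e^{\|b_j\|^2/2}/P_j .$$
So $\sum_jP_j\|b_j\|^2\le2\sum_jP_j\log(1/P_j)\le2h$. For any square-integrable $\phi(x)$ we have $B=\mathbb E\langle b_J,\mu^J-\phi(x)\rangle$, and thus
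$$B\le\sqrt{2h\;\mathbb E\|\mu^J-\phi(x)\|^2}. \tag{6}$$
Taking $\phi(x)=x$ gives $\sqrt\tau B\le\zeta R$.

*Softmax versus minimum.* The entropy of $p(y)$ is at most $h$, so
$$\sum_jp_j(y)\|y-\mu^j\|^2\le\min_j\|y-\mu^j\|^2+2vh .$$
Bound the minimum using the mean nearest to $x$ and take expectations. This gives
$$R^2\le r^2+2\sqrt\tau B+2vh. \tag{7}$$
Since $u\le1$, it follows that $(uR)^2\le(ur)^2+2\zeta\,uR+\zeta^2$, and so
$$uR\le ur+3\zeta. \tag{8}$$

*Conclusion.* Let $\ell^2=d\,\Phi_\tau(s,Q_P(\mu))=d\tau s^2/v^2+u^2r^2$. Equations (5) and (7), with $R\ge r$ and $B\ge0$, give
$$|\mathcal L_{P,t}(\theta)-\ell^2|\le u\sqrt\tau B+2\tau h. \tag{9}$$
By (8) and $ur\le\ell$, we get $\mathcal L_{P,t}(\theta)\le\ell^2+\zeta(\ell+3\zeta)+\zeta^2\le(\ell+2\zeta)^2$.

For the other direction, put $\ell_1^2=d\tau s^2/v^2+u^2R^2\ge\ell^2$. By (5), $\mathcal L_{P,t}(\theta)\ge\ell_1^2-\zeta\ell_1$. Hence $\sqrt{\mathcal L_{P,t}(\theta)}\ge\ell_1-\zeta\ge\ell-\zeta$. Since $2\zeta=\sqrt{8\tau\log M}$, the theorem follows. ∎

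## B Concentration Bounds

Appendices B–D assume (3). Write $x^i=\nu^i+w^i$, where $\nu^i$ is the mean of the mode that generated $x^i$ and the $w^i$ are independent standard Gaussians. A *class* is the set of indices from one mode. We condition on the classes.

For $S\subseteq[N]$, let $x_S,\nu_S,w_S$ be the averages over $S$, and let $e_S=\mathbf 1_S/|S|\in\mathbb R^N$. All four are zero when $S=\emptyset$. For nonempty sets,
$$\|e_S-e_{S'}\|^2=\frac{|S\triangle S'|}{|S|\,|S'|}. \tag{10}$$
Define the *gain* of a set by $G(\emptyset)=0$ and
$$G(S)=\frac1{|S|}\sum_{i\ne i'\in S}\langle w^i,w^{i'}\rangle=|S|\,\|w_S\|^2-\frac1{|S|}\sum_{i\in S}\|w^i\|^2,$$
where the first sum is over ordered pairs. Note that $N\sqrt d$ and $N\log N$ are both $o(\eta Nd)$.

**Lemma B.1.** *With probability tending to one, the following hold.*

*(i) For all $S\ne S'$, with $k=|S|+|S'|$,*
$$\Big|\frac{\|w_S-w_{S'}\|}{\|e_S-e_{S'}\|}-\sqrt d\Big|\le4\sqrt{k\log N},\qquad \frac{\|x_S-x_{S'}\|}{\|e_S-e_{S'}\|}\ge\sqrt d-4\sqrt{k\log N}.$$

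*(ii) For every partition of $[N]$, with $A=\sum_S\sum_{i\in S}\|\nu^i-\nu_S\|^2$,*
$$\Big|\sum_S\sum_{i\in S}\langle\nu^i-\nu_S,w^i\rangle\Big|\le2\sqrt{AN\log N}.$$

*(iii) $\sum_i\big|\|w^i\|^2-d\big|=o(\eta Nd)$.*

*Proof.* In (i), the first normalized vector is a standard Gaussian $g$, and $\mathbb P(|\|g\|-\sqrt d|>1+b)\le2e^{-b^2/2}$. The second is a translate of $g$, so its norm is stochastically larger. Take $b=3\sqrt{k\log N}$ and sum over the at most $(2N)^k$ pairs for each $k\ge1$.

In (ii), each sum is $\mathcal N(0,A)$, and there are at most $N^N$ partitions. In (iii), the expectation is at most $N\sqrt{2d}$, and Markov's inequality applies. ∎

Part (i) with $S'=\emptyset$ implies, for every $S$,
$$|G(S)|\le C\big(\eta d\sqrt{|S|}+\eta^2d\,|S|\big)\le C\eta d\,|S|. \tag{11}$$

**Lemma B.2.** *With probability tending to one, uniformly over all partitions of $[N]$,*
$$\sum_SG(S)\le2\eta d\sum_Sf(|S|)+o(\eta Nd).$$

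*Proof.* Fix $m\ge2$ and a family of $k$ disjoint $m$-sets, and let $T$ be its total gain. In each coordinate, $G(S)$ is a quadratic form with eigenvalue $1-1/m$ once and eigenvalue $-1/m$ with multiplicity $m-1$. Thus $T=\sum_la_l(g_l^2-1)$ for independent standard Gaussians $g_l$, where $|a_l|\le1$ and
$$V:=\sum_la_l^2=kd(m-1)/m .$$
For $0<\xi<1/2$ we have $\log\mathbb Ee^{\xi T}\le\xi^2V/(1-2\xi)$. Chernoff's bound gives $\mathbb P(T>2\sqrt{Vb}+2b)\le e^{-b}$.

There are at most $N^{mk}/k!\le N^{(m-1)k}e^N$ such families. Take $b=(m-1)k\log N+2N$ and sum over $k\le N$. Except with probability $Ne^{-N}$, every family satisfies
$$T\le2kf(m)\eta d+C(N\sqrt d+N\log N).$$

Apply this to each $m\le L$, for a fixed $L$. Singletons have gain $0=f(1)$. By (11), sets larger than $L$ contribute at most $C\eta Nd(L^{-1/2}+\eta)$. Letting $L\to\infty$ sufficiently slowly proves the claim. ∎

## C Packing the Sample with Correlated Groups

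We now show that Lemma B.2 is attained. We use the following result.

**Theorem (Kahn [11]).** *For every $m\ge2$ and $\xi>0$ there is $\xi'>0$ with the following property. Give the edges of an $m$-uniform hypergraph nonnegative weights, of total $W$. Suppose the edges through any vertex have total weight at most $1$, and the edges through any two distinct vertices have total weight at most $\xi'$. Then there are at least $(1-\xi)W$ pairwise disjoint edges.*

**Lemma C.1.** *Fix $m\ge2$ and $\delta\in(0,1)$, and let $n\to\infty$ with $\log n=o(d)$. Let $u^1,\dots,u^n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Join $i$ and $i'$ when*
$$\langle u^i,u^{i'}\rangle\ge b:=\sqrt{\frac{4(1-\delta)\log n}{md}} .$$
*Then a largest family of disjoint $m$-cliques leaves $o(n)$ vertices uncovered in expectation.*

*Proof.* Put $\beta=2(1-\delta)/m$, so that $db^2/2=\beta\log n$ and $b\to0$.

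*Subgraph probabilities.* We claim that any $k$ prescribed edges on a fixed number of vertices are all present with probability
$$n^{-\beta k+o(1)}. \tag{12}$$
Reveal these vertices in order, writing each as $g/\|g\|$ with $g$ standard Gaussian. Outside an event of probability $e^{-\Omega(db)}=n^{-\omega(1)}$, all their mutual inner products are at most $\sqrt b$ in absolute value, and each $\|g\|/\sqrt d$ is within $\sqrt b$ of $1$.

Suppose the earlier vertices satisfy the inner product bound. The inner products of the next $g$ with its $l$ prescribed earlier neighbors are Gaussian with covariance $I+O(\sqrt b)$. Their density lies between constant multiples of the densities of $\mathcal N(0,(1\mp C\sqrt b)I)$. So they all exceed $(1\pm\sqrt b)b\sqrt d$ with probability $n^{-\beta l+o(1)}$. Multiplying over the vertices proves (12).

*Degrees and overlaps.* Let $Y_i$ count the $m$-cliques through $i$. By (12),
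$$\Gamma:=\mathbb EY_i=n^{m-1-\beta\binom m2+o(1)}.$$
Condition on a fixed $m$-set being a clique. For $2\le k\le m$, the expected number of cliques meeting it in exactly $k$ vertices is at most
$$n^{m-k-\beta\left(\binom m2-\binom k2\right)+o(1)}=\Gamma\,n^{-(k-1)(1-(1-\delta)k/m)+o(1)}\le\Gamma\,n^{-\delta+o(1)}. \tag{13}$$
If two $m$-sets share exactly one vertex, their clique events are independent. Indeed, they are independent given that vertex, and by rotation invariance their conditional probabilities are constant. Together with (13), this gives $\operatorname{Var}Y_i=o(\Gamma^2)$.

*Rounding.* Fix $\xi>0$ and take $\xi'$ from Kahn's theorem. Delete each clique containing a vertex with $Y_i>(1+\xi)\Gamma$. The expected number deleted is at most $n\,\mathbb E[Y_1\mathbf 1_{Y_1>(1+\xi)\Gamma}]$, which is $o(n\Gamma)$ by Cauchy–Schwarz and Chebyshev.

Also delete each clique that shares at least two vertices with more than $\xi'\Gamma$ cliques, itself included. By (13) and Markov's inequality, this removes $o(n\Gamma)$ cliques in expectation.

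Give each remaining clique weight $1/((1+\xi)\Gamma)$. Kahn's hypotheses hold, and the expected total weight is $(1-o(1))n/(m(1+\xi))$. Since $\xi$ is arbitrary, the lemma follows. ∎

Call a partition *pure* if each of its sets lies within one class.

**Lemma C.2.** *With probability tending to one, some pure partition into exactly $M$ nonempty sets satisfies*
$$\sum_SG(S)\ge2\eta dMf(1/\rho)-o(\eta Nd).$$

*Proof.* Since $K=N^{o(1)}$, Chernoff's bound shows that all classes have size $(1+o(1))N/K$ with probability tending to one. Put $\varphi_{n_0}=n_0+1-1/\rho$ and $\varphi_{n_0+1}=1/\rho-n_0$. Then
$$\sum_m\varphi_m=1,\qquad\sum_mm\varphi_m=1/\rho,\qquad\sum_m\varphi_mf(m)=f(1/\rho).$$
Independently of the $w^i$, split each class into groups in proportions $\rho m\varphi_m$, omitting a zero proportion. Each group has size $N^{1-o(1)}$.

Fix $\delta$. Pack each group of index $m$ using Lemma C.1 with $u^i=w^i/\|w^i\|$, or with singletons if $m=1$. That lemma holds along every sequence of sizes, so its estimate is uniform over the groups. By Markov's inequality, only $o(N)$ points remain uncovered with probability tending to one.

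We obtain $M\varphi_m+o(N)$ sets of size $m$. Lemma B.1(i) gives $\|w^i\|^2=(1+o(1))d$ uniformly, so each has gain at least $(1-o(1))\,2\sqrt{1-\delta}\,f(m)\eta d$.

Make the uncovered points singletons, giving $M+o(N)$ sets in all. Reach exactly $M$ by $o(N)$ splits or merges within classes, which is possible since $K\le M\le N$. The altered sets contain $o(N)$ points, so by (11) the gain changes by $o(\eta Nd)$. Finally, let $\delta\to0$ sufficiently slowly. ∎

From now on, *typical* means that the conclusions of Lemmas B.1, B.2 and C.2 hold.

## D The $k$-Means Problem

Fix a typical training set and any means $\mu$. An *assignment* is any map $a:[N]\to[M]$. Write $S_j=a^{-1}(j)$ and $n_j=|S_j|$, and let $Z_a$ be the number of empty $S_j$. Define
$$\operatorname{cost}(a)=\sum_i\|x^i-\mu^{a(i)}\|^2,\qquad D_a=\sum_jn_j\|\mu^j-x_{S_j}\|^2,\qquad A_a=\sum_j\sum_{i\in S_j}\|\nu^i-\nu_{S_j}\|^2 .$$
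A nearest-mean assignment has cost $NdQ(\mu)$.

We have $\operatorname{cost}(a)=D_a+\sum_j\sum_{i\in S_j}\|x^i-x_{S_j}\|^2$. For nonempty $S$,
$$\sum_{i\in S}\|w^i-w_S\|^2=\Big(1-\frac1{|S|}\Big)\sum_{i\in S}\|w^i\|^2-G(S).$$
By Lemma B.1(ii), the cross term between $\nu$ and $w$ in the cost is at least $-A_a/2-8N\log N$. With Lemma B.1(iii) we obtain, uniformly in $\mu$ and $a$,
$$\operatorname{cost}(a)\ge(N-M+Z_a)d+D_a+\tfrac12A_a-\sum_jG(S_j)-o(\eta Nd). \tag{14}$$
For a pure partition into $M$ nonempty sets, with the centroids as means, the same calculation gives
$$\operatorname{cost}(a)=(N-M)d-\sum_jG(S_j)+o(\eta Nd). \tag{15}$$

**Proposition D.1.** *We have $\min_\mu Q(\mu)=q_\star+o(\eta)$. If $Q(\mu)\le q_\star+o(\eta)$, then the cell sizes of $\mu$ have the limiting proportions stated in Theorem 3.*

*Proof.* The upper bound follows from (15) and Lemma C.2.

For the lower bound, let $\bar f$ be the affine function that agrees with $f$ at $n_0$ and $n_0+1$. The function $\sqrt n-1/\sqrt n$ is increasing, strictly concave and $o(n)$. So there is $\kappa>0$ such that $f(n)\le\bar f(n)-\kappa n$ for all positive integers $n\notin\{n_0,n_0+1\}$. Also
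$$\sum_{j:n_j>0}\bar f(n_j)=M\bar f(N/M)-Z_a\bar f(0),\qquad M\bar f(N/M)=N\rho f(1/\rho)+o(N).$$
Inserting Lemma B.2 into (14) gives, for large $d$,
$$\operatorname{cost}(a)\ge Ndq_\star+\tfrac12Z_ad+2\kappa\eta d\sum_{j:\,n_j\notin\{n_0,n_0+1\}}n_j-o(\eta Nd).$$
This proves the lower bound.

If $Q(\mu)\le q_\star+o(\eta)$, it also shows that the cells of sizes other than $n_0,n_0+1$ number $o(N)$ and contain $o(N)$ points. Counting cells and counting points then determines the two proportions. ∎

Define
$$\varepsilon(a)=\frac{\operatorname{cost}(a)}{Nd}-\Big(1-\frac MN\Big)+C_0\eta .$$
By (11) and (14), the constant $C_0$ can be chosen so that, for all $\mu$ and $a$,
$$\varepsilon(a)\ge\eta,\qquad Z_ad+D_a+\tfrac12A_a\le\varepsilon(a)Nd. \tag{16}$$

The error in Theorem 1 has the same order as the second term of the loss. The next lemma lets us remove it.

**Lemma D.2 (stability).** *For any two assignments $a,a'$ to the same means, with $\varepsilon=\varepsilon(a)+\varepsilon(a')$,*
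$$\sum_i\|\mu^{a(i)}-\mu^{a'(i)}\|^2\le C(\varepsilon+\sqrt\varepsilon)Nd .$$

*Proof.* Let $\mathcal J=\{j:S_j\ne S'_j\}$, and let $\mathcal J_0\subseteq\mathcal J$ consist of the indices for which both sets are nonempty. By (16), $|\mathcal J\setminus\mathcal J_0|\le\varepsilon N$.

For $j\in\mathcal J_0$, put $k_j=n_j+n_j'$. By (10) and Lemma B.1(i),
$$n_j\|\mu^j-x_{S_j}\|^2+n_j'\|\mu^j-x_{S_j'}\|^2\ge\frac{n_jn_j'}{k_j}\|x_{S_j}-x_{S'_j}\|^2\ge\frac d{2k_j}-16\log N .$$
Since $\sum_jk_j\le2N$, Cauchy–Schwarz gives $\sum_{\mathcal J_0}1/k_j\ge|\mathcal J_0|^2/(2N)$. Summing over $\mathcal J_0$ and using (16),
$$\frac{d|\mathcal J_0|^2}{4N}\le\varepsilon Nd+16\eta^2Nd\le C\varepsilon Nd .$$
Hence $|\mathcal J|\le C(\varepsilon+\sqrt\varepsilon)N$.

If $a(i)\ne a'(i)$, both indices lie in $\mathcal J$. It therefore suffices to bound $\sum_{j\in\mathcal J}\sum_{i\in S_j}\|\mu^j-\nu^i\|^2$ and its analogue for $a'$. Write
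$$\mu^j-\nu^i=(\mu^j-x_{S_j})+(\nu_{S_j}-\nu^i)+w_{S_j}.$$
Lemma B.1(i) gives $n_j\|w_{S_j}\|^2\le2d+32n_j\log N$. So the sum is at most $3(D_a+A_a+2d|\mathcal J|+32N\log N)$, which has the required size. ∎

## E Training Loss Approximations

**Proof of Theorem 2.** The hypotheses say that $(1+\tau)\log N=o(d)$.

*Stored points.* Suppose $s=0$ and the means are $x^1,\dots,x^M$. Let $i\le M$ and $y=x^i+\sqrt\tau z$. For $j\ne i$, put $b=\|x^j-x^i\|^2$. The inequality $p_j\le\sqrt{p_j/p_i}$ gives $\mathbb E_zp_j(y)\le e^{-b/(8\tau)}$. Also, $b$ is stochastically larger than $2\chi_d^2$. Therefore
$$\mathbb E[b\,p_j(y)]\le16\tau\,\mathbb Ee^{-b/(16\tau)}\le16\tau\Big(1+\frac1{4\tau}\Big)^{-d/2}\le\frac{16\tau}{N^3}$$
for large $d$. By convexity, the expected loss at a stored point is at most $16\tau/N^2$. This is both $o(d\tau/(1+\tau))$ and $o(d/N)$. In particular, it bounds $\mathbb E\mathcal L_{N,t}(\bar x_{\mathrm{mem}})$.

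*The true denoiser.* Let $x\sim\pi_\star$ be a fresh sample. Each $\|x-\mu_\star^k\|^2$ is stochastically larger than $\chi^2_d$, and $\log K=o(d)$. A union bound gives $Q_{\pi_\star}(\mu_\star)\ge1-o(1)$. Choosing the mean that generated $x$ gives $Q_{\pi_\star}(\mu_\star)\le1$.

Since $\tau\log K=o(d\tau/(1+\tau))$, Theorem 1 with $P=\pi_\star$ yields
$$\mathbb E\mathcal L_{N,t}(\bar x_\star)=(1+o(1))\frac{d\tau}{1+\tau}.$$
This proves the first claim.

*Points that are not stored.* The case $M=N$ is trivial, so assume $1-M/N\ge1/N$. A point $x^i$ with $i>M$ is independent of the means. The same union bound gives $\mathbb E\min_{j\le M}\|x^i-x^j\|^2\ge(2-o(1))d$.

For the upper bound, choose the first stored point in the class of $x^i$ if there is one, and $x^1$ otherwise. This gives at most $2d+\Delta^2(1-1/K)^M=(2+o(1))d$.

Apply Theorem 1 with $P=\pi_\star$ conditionally on the means, noting that $\Phi_\tau(0,q)=q$. Averaging with Minkowski's inequality shows that the expected loss at $x^i$ is $(2+o(1))d$. Summing over $i$ proves the second claim. ∎

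**Proof of Theorem 3.** Put $\bar\Phi(s,q)=\mathbb E_t[\lambda\Phi_\tau(s,q)]$. By (4), $\bar\Phi(s,q)\ge H(q)$, with equality at $s=q$. By (1), $H\le\Lambda$, and $H$ is continuously differentiable on $(0,\infty)$ with $H'>0$. Theorem 1 and Minkowski's inequality give
$$\Big|\sqrt{\mathcal L_N(\theta)/d}-\sqrt{\bar\Phi(s,Q(\mu))}\Big|\le\sqrt{8\Lambda}\,\eta, \tag{17}$$
where either term is finite if and only if the other is.

*First order.* By (17) and Proposition D.1, $\inf\mathcal L_N/d\to H(1-\rho)$. A first-order minimizer therefore has $\bar\Phi(s,Q(\mu))\to H(1-\rho)$. Since $Q(\mu)\ge1-\rho-o(1)$, it follows that $Q(\mu)\to1-\rho$ and that the weighted integral of the last term of (4) tends to zero.

Restrict that integral to a compact interval $[\tau_0,\tau_1]\subset(0,\infty)$ of positive weight. We obtain $(s-Q(\mu))/(s+\tau_1)\to0$, and hence $s\to1-\rho$.

*Removing the error term.* We claim that
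$$s\to1-\rho\ \text{ and }\ Q(\mu)\to1-\rho\quad\Longrightarrow\quad\mathcal L_N(\theta)=d\,\bar\Phi(s,Q(\mu))+o(\eta d). \tag{18}$$
Use the notation of Appendix A with $P$ the empirical distribution, and first fix $\tau$. Let $a$ be a nearest-mean assignment, so $\varepsilon(a)\to0$. Let $a'$ be a random assignment in which $a'(i)$ has the law of $J$ given $x=x^i$.

Then $\mathbb E\operatorname{cost}(a')=NR^2$, and (8) gives $R^2=r^2+o(d)$. So $\mathbb E\varepsilon(a')\to0$. Lemma D.2 holds for every realization of $a'$, and Jensen's inequality yields
$$\frac1N\sum_i\mathbb E\|\mu^{a'(i)}-\mu^{a(i)}\|^2=o(d).$$
Taking $\phi(x^i)=\mu^{a(i)}$ in (6) shows that $B=o(\eta d)$ for each fixed $\tau$.

Next, (9) reads
$$|\mathcal L_{N,t}(\theta)-d\,\Phi_\tau(s,Q(\mu))|\le\tau\Big(\frac{\sqrt\tau}vB+2h\Big).$$
Using $B\le\sqrt{2h}\,R$, (8) and $v\ge2\sqrt{s\tau}$, we have uniformly in $\tau$
$$\frac{\sqrt\tau}vB\le\frac{r\sqrt{2h}}{2\sqrt s}+6h=O(\eta d).$$
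Also $h=o(\eta d)$. Since $\mathbb E_t[\lambda\tau]<\infty$, dominated convergence proves (18).

*Second order.* Apply (18) to a minimizer $\mu$ of $Q$, with $s=Q(\mu)$. Proposition D.1 gives $\inf\mathcal L_N\le dH(q_\star)+o(\eta d)$.

Second-order minimizers exist by the definition of the infimum. Each is a first-order minimizer, so (18) applies to it and gives
$$\mathcal L_N(\theta)\ge dH(Q(\mu))-o(\eta d)\ge dH(q_\star)-o(\eta d).$$
This proves the formula for the infimum. It also shows $H(Q(\mu))\le H(q_\star)+o(\eta)$. Since $H'(1-\rho)>0$, we get $Q(\mu)\le q_\star+o(\eta)$, and Proposition D.1 gives the cell sizes. ∎

## F The Memorization Ratio

**Lemma F.1.** *Assume (3) and a typical training set. Suppose $s\to1-\rho$ and some assignment $a$ has $\varepsilon(a)\to0$. Let $M_1$ be the number of $j$ with $n_j=1$. If $\rho\ne\rho_c$, then*
$$\operatorname{Mem}(\theta)=\mathbf 1_{\{\rho>\rho_c\}}\frac{M_1}M+o(1).$$

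*Proof.* Write $\varepsilon=\varepsilon(a)$. Call $j$ *regular* if:

- $1\le n_j\le\varepsilon^{-1/2}$;
- $n_j\|\mu^j-x_{S_j}\|^2+\sum_{i\in S_j}\|\nu^i-\nu_{S_j}\|^2\le\sqrt\varepsilon\,d$;
- no point of $S_j$ is alone in its class.

By (16), at most $(\varepsilon+3\sqrt\varepsilon)N+K=o(M)$ indices are not regular.

For regular $j$, the bound $\varepsilon\ge\eta$ gives $(n_j+1)\log N\le2\eta^{3/2}d$. Apply Lemma B.1(i) and (10) to $S_j$ and $\{i\}$; the case $S_j=\{i\}$ is immediate. Uniformly over regular $j$,
$$\frac{\|\mu^j-x^i\|^2}d=1-\frac1{n_j}+o(1)\quad(i\in S_j),\qquad \frac{\|\mu^j-x^i\|^2}d\ge1+\frac1{n_j}-o(1)\quad(i\notin S_j).$$
If $n_j=1$, another point of the same class attains the value $2+o(1)$.

Now draw $\hat x=\mu^j+\sqrt s\,g$ with $g\sim\mathcal N(0,I)$. With probability $1-o(1)$, uniformly in $j$, we have $\|g\|^2=(1+o(1))d$ and
$$|\langle g,\mu^j-x^i\rangle|\le2\sqrt{\log N}\,\|\mu^j-x^i\|\quad\text{for all }i .$$
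On this event, uniformly in $i$,
$$\|\hat x-x^i\|^2=(1+o(1))\big(\|\mu^j-x^i\|^2+sd\big).$$

If $n_j\ge2$, the ratio of the two smallest squared distances tends to $1>c$. If $n_j=1$, it tends to $(1-\rho)/(3-\rho)$. This is below $c$ when $\rho>\rho_c$ and above $c$ when $\rho<\rho_c$. Averaging over the $M$ equally weighted components proves the lemma. ∎

**Proof of Theorem 4.** Appendix E shows that a first-order minimizer has $s\to1-\rho$ and $Q(\mu)\to1-\rho$. So Lemma F.1 applies to its nearest-mean assignment, which proves (a).

For a second-order minimizer, Theorem 3 gives $M_1/M\to2-1/\rho$ when $\rho>1/2$, and $M_1/M\to0$ when $\rho\le1/2$. This proves (b).

For a first-order minimizer, counting points gives $N\ge M_1+2(M-M_1-Z_a)$, and $Z_a=o(N)$ by (16). Hence $M_1/M\ge2-1/\rho-o(1)$, which is the first claim of (c).

For the second claim, start from the partition into classes and split off single points until there are $M$ nonempty sets. This partition is pure and has at least $M-K$ singletons. Let $\mu$ consist of its centroids, and put $s=Q(\mu)$. By (11), (15) and Proposition D.1, the corresponding assignment has $\varepsilon(a)=O(\eta)$, and $Q(\mu)=q_\star+O(\eta)$. Then (17) and Theorem 3 give $\mathcal L_N(\theta)\le\inf\mathcal L_N+O(\eta d)$, while Lemma F.1 gives $\operatorname{Mem}(\theta)\to1$. ∎
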